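\documentclass[preprint,11pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Simplifying the Proof of Coordinated Root-Locus Motion via a Normalized Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ point robots in a bounded planar domain. Their starts and goals are the poles and zeros, all simple and interior, of a function $R$ meromorphic near the closed domain. Frascarelli, Pallottino and Landi proved that, if the Generalized Root Locus (GRL) of phase $\theta$ avoids the boundary and the critical points of $R$, it consists of $N$ disjoint arcs along which the gradient motion takes the robots to distinct goals, synchronously if the gain sets the time law. We give a shorter proof of the whole theorem. The function $w=1/(1-e^{j\theta}R)$ sends the starts to $0$, the goals to $1$ and the GRL to the interval between them. The field $1/w'$ is regular on this compact set, end points included, and increases $w$ at unit rate. Its trajectories are the arcs, its time-one map is the assignment, and the motions in the theorem are explicit changes of time. Beyond calculus, the proof uses only existence, uniqueness and continuation for ordinary differential equations.
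\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

When robots are interchangeable, a planner has to decide both which goal each robot takes and how it gets there. If the resulting paths are disjoint, point robots can follow them at any speed without colliding. Frascarelli, Pallottino and Landi \cite{FPL} obtain such paths among obstacles from the Generalized Root Locus (GRL) of a function with poles at the starts and zeros at the goals. The subject of this paper is the proof of their main theorem \cite[Theorem~1]{FPL}.

Kloder and Hutchinson \cite{Kloder} represented a planar formation by the roots of a complex polynomial, and Hyun, Vela and Verriest \cite{Hyun} steered formations by the root locus. Curves of constant phase of a complex function are known as orbits of the Newton flow \cite{STW} and of the phase flow \cite{Wegert}, for which zeros and poles are equilibria, reached only asymptotically. The closest technique to ours is homotopy continuation: the roots of one polynomial are carried to those of another by Davidenko's differential equation \cite{Davidenko}, and a generic complex factor keeps them distinct (the ``gamma trick'' \cite{SW,Telen}). Flowing between level sets along a field that increases a function at unit rate is also a standard device of Morse theory \cite[Theorem~3.1]{Milnor}.

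The proof in \cite{FPL}, which is the only one we know of, starts from an unknown component of the GRL. It shows that the component is an arc, locates its ends, counts the components, and then studies the dynamics. Much of this work is needed because the potential is singular at the starts and at the goals. We remove both kinds of singularity by one M\"obius transformation, after which the classical continuation argument constructs the arcs together with their ends. That argument is not ours; the contribution is the reduction of the whole theorem to it:
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item \emph{Normalized gain} (Lemma~\ref{lem:w}). On a bounded domain with simple interior poles and zeros, and for a phase that is neither critical nor a boundary phase, the GRL with its starts and goals is the compact preimage of $[0,1]$ under a function $w$ that has no critical point on it.
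\item \emph{Proof by a single flow} (Theorem~\ref{thm:main}). Under the same hypotheses, all four items of \cite[Theorem~1]{FPL} follow from the equation $dz/ds=1/w'(z)$. No result of \cite{FPL} is used, and neither are the inverse function theorem, the classification of one-dimensional manifolds or covering spaces.
\end{itemize}

Section~\ref{sec:comparison} compares the proof with the original one and with an argument by covering spaces.

\section{Problem formulation and gradient motion}\label{sec:problem}

\subsection{Domain and Generalized Root Locus}\label{subsec:grl}

We follow the notation of \cite{FPL}; in particular, $j$ is the imaginary unit.

\begin{assumption}\label{ass:domain}
The domain $D\subset\mathbb{C}$ is bounded, and $R$ is meromorphic near $\overline D$. In $D$ it has $N\ge1$ simple poles $p_1,\dots,p_N$ (the starts) and $N$ simple zeros $\zeta_1,\dots,\zeta_N$ (the goals). It has no other pole or zero in $\overline D$.
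\end{assumption}

This is \cite[Assumption~1]{FPL} without the regularity of $\partial D$, which will not be needed. Write $\Sigma$ for the set of starts and goals and $\rho_i\neq0$ for the residue of $R$ at $p_i$. The GRL of phase $\theta$ is
\begin{equation}\label{eq:GRL}
\mathrm{GRL}(\theta):=\{z\notin\Sigma:\ 1+ke^{j\theta}R(z)=0\ \text{for some }k>0\}.
\end{equation}
The number $k$ is the gain. As usual for root loci, at $k=0$ the equation is read as $1/R+ke^{j\theta}=0$, so that its roots in $D$ are the starts.

\subsection{Gradient motion}\label{subsec:motion}

On $D\setminus\Sigma$ put $\kappa:=1/|R|$ and $\Phi:=\log\kappa$. We write the gradient as the complex number $\nabla\Phi:=\partial_x\Phi+j\partial_y\Phi$. Given a locally Lipschitz speed modulation $\lambda>0$, a robot moves according to
\begin{equation}\label{eq:motion}
\dot z=\lambda(z)\nabla\Phi(z),\qquad \nabla\Phi=-\overline{R'/R},\qquad z\notin\Sigma .
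\end{equation}
The only result that we quote is the basic theorem on ordinary differential equations.

\begin{fact}[{\cite[Sections~2.2 and~2.6]{Teschl}}]\label{fact:ode}
For a locally Lipschitz vector field on an open set $U\subset\mathbb{C}$, each initial value problem has a unique maximal solution, defined on an open interval. If an end of that interval is finite, the solution leaves every compact subset of $U$ as time approaches that end.
\end{fact}

\section{Admissible phases and normalized gain}\label{sec:gain}

A point $z\in\overline D\setminus\Sigma$ lies on $\mathrm{GRL}(\theta)$ exactly when $\theta\equiv\pi-\arg R(z)$ modulo $2\pi$. The \emph{critical phases} $\Theta_b$ of \cite{FPL} are the values of $\pi-\arg R$ at the zeros of $R'$ in $D\setminus\Sigma$, and the \emph{boundary phases} $\Theta_\partial$ are its values on $\partial D$. A phase outside $\Theta_b\cup\Theta_\partial$ is \emph{admissible}. Equivalently,
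\begin{equation}\label{eq:admissible}
\mathrm{GRL}(\theta)\cap\partial D=\emptyset\qquad\text{and}\qquad R'\neq0\ \text{ on }\mathrm{GRL}(\theta)\cap D .
\end{equation}

Define the \emph{normalized gain} as the meromorphic function
\begin{equation}\label{eq:w}
w:=\frac{1}{1-e^{j\theta}R}.
\end{equation}
In $\overline D$ it equals $0$ exactly at the starts and $1$ exactly at the goals. For $k>0$,
\begin{equation}\label{eq:levels}
w(z)=\frac{k}{1+k}\quad\Longleftrightarrow\quad 1+ke^{j\theta}R(z)=0,\qquad\text{and then }\kappa(z)=k .
\end{equation}
So in $\overline D$ the GRL is the set where $w\in(0,1)$, and $\kappa=w/(1-w)$ on it.

\begin{lemma}\label{lem:w}
Under Assumption~\ref{ass:domain}, for an admissible phase the set $K:=\{z\in\overline D:\ w(z)\in[0,1]\}$ is a compact subset of $D$ on which $w'\neq0$.
\end{lemma}
\begin{proof}
The map $w$ is continuous from the compact set $\overline D$ to the Riemann sphere, so $K$ is compact. It is the union of $\Sigma$ and $\mathrm{GRL}(\theta)\cap\overline D$, so it lies in $D$ by \eqref{eq:admissible}. From \eqref{eq:w},
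\begin{equation}\label{eq:dw}
w'(p_i)=\lim_{z\to p_i}\frac{w(z)}{z-p_i}=-\frac{e^{-j\theta}}{\rho_i},\qquad w'=e^{j\theta}R'w^2\quad\text{on the rest of }K .
\end{equation}
On the rest of $K$ we have $w\neq0$. We also have $R'\neq0$ there, by \eqref{eq:admissible} and because the zeros of $R$ are simple.
\end{proof}

\section{Coordinated GRL motion from a single flow}\label{sec:main}

\begin{theorem}[{Frascarelli, Pallottino and Landi \cite[Theorem~1]{FPL}}]\label{thm:main}
Under Assumption~\ref{ass:domain}, the following hold for every admissible phase $\theta$.
\begin{enumerate}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item \emph{(Branch structure.)} The components of $\mathrm{GRL}(\theta)\cap D$ are $N$ smooth open arcs $B_1,\dots,B_N$. For some permutation $\sigma$, the arc $B_i$ runs from $p_i$ to $\zeta_{\sigma(i)}$. Its closure does not meet $\partial D$, and $\kappa:B_i\to(0,\infty)$ is a diffeomorphism.
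\item \emph{(Convergence.)} For any modulation $\lambda_i>0$ that is locally Lipschitz near $B_i$, a maximal solution $z_i$ of \eqref{eq:motion} with $z_i(0)\in B_i$ never leaves $B_i$ and tends to $\zeta_{\sigma(i)}$, while $\kappa(z_i(t))$ increases strictly to $\infty$.
\item \emph{(Safety.)} The motions of items~2 and~4 satisfy $z_i(t)\notin\partial D$ and $z_i(t)\neq z_\ell(\tau)$ for $i\neq\ell$, at all times $t,\tau$ at which they are defined.
\item \emph{(Synchronous motion.)} Suppose that $k\in C^2([0,T))$ satisfies $k(0)=0$, $\dot k>0$ and $\lim_{t\to T}k(t)=\infty$. Put $z_i(0):=p_i$ and $z_i(t):=(\kappa|_{B_i})^{-1}(k(t))$ for $0<t<T$. Then $z_i$ is continuous, tends to $\zeta_{\sigma(i)}$ as $t\to T$, and satisfies \eqref{eq:motion} on $(0,T)$ for the modulation $\lambda_i=\dot k/(\kappa|\nabla\Phi|^2)$. For each $t$, the roots of $1+k(t)e^{j\theta}R=0$ in $D$ are the $N$ points $z_i(t)$. If $k(t)=\tan(\pi t/2T)$, the speed $|\dot z_i|=\dot k/(\kappa|\nabla\Phi|)$ extends to a positive continuous function on $[0,T]$, with
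\[
|\dot z_i(0)|=\frac{\pi}{2T}\,|\rho_i|,\qquad |\dot z_i(T)|=\frac{\pi}{2T\,|R'(\zeta_{\sigma(i)})|}.
\]
\end{enumerate}
\end{theorem}

\emph{Strategy of the proof.} The field $1/w'$ increases $w$ at unit rate, so each point of $K$ flows backward to a start and forward to a goal without leaving $K$ (Step~1). On these trajectories $\nabla\Phi$ is a positive multiple of $1/w'$, so the motions of the robots differ from them only in the time law (Step~2).

\begin{proof}
\emph{Step 1 (paths).} Let $U$ be the open subset of $D$ where $w$ is finite and $w'\neq0$. The field $1/w'$ is holomorphic on $U$, and $K\subset U$ by Lemma~\ref{lem:w}. For $a\in K$, let $\gamma$ be the maximal solution in $U$ of
\begin{equation}\label{eq:flow}
\gamma'(s)=\frac{1}{w'(\gamma(s))},\qquad \gamma(s)=a\ \text{ at the real time }s=w(a).
\end{equation}
Since $(w\circ\gamma)'=1$, we have
\begin{equation}\label{eq:clock}
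w(\gamma(s))=s .
\end{equation}
Thus $\gamma(s)$ stays in the compact set $K$ as long as $s\in[0,1]$. By Fact~\ref{fact:ode} its interval of existence has no end in $[0,1]$, and therefore contains $[0,1]$.

Let $\gamma_i$ be the solution with $a=p_i$. For any $a\in K$, the point $\gamma(0)$ is a start by \eqref{eq:clock}. By uniqueness, $a=\gamma_i(w(a))$ holds if and only if this start is $p_i$. Together with \eqref{eq:clock}, this shows that
\begin{equation}\label{eq:bijection}
(i,s)\mapsto\gamma_i(s)\quad\text{is a bijection from }\{1,\dots,N\}\times[0,1]\text{ onto }K .
\end{equation}
At $s=1$ we obtain $\gamma_i(1)=\zeta_{\sigma(i)}$ for a permutation $\sigma$. For $0<s<1$ we obtain a partition of $\mathrm{GRL}(\theta)\cap D$ into the sets $B_i:=\gamma_i((0,1))$. Their closures $\gamma_i([0,1])$ are disjoint and lie in $D$, so the $B_i$ are the components. Each $\gamma_i$ is a smooth embedding, since $w$ is a smooth left inverse, and $\kappa(\gamma_i(s))=s/(1-s)$ is a diffeomorphism from $(0,1)$ onto $(0,\infty)$. Item~1 follows.

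\emph{Step 2 (time laws).} From $e^{j\theta}R=1-1/w$ we get $-R'/R=w'/(w(1-w))$. At the point $\gamma_i(s)$, $0<s<1$, this reads $s(1-s)\,\overline{\nabla\Phi}\,\gamma_i'(s)=1$. Hence $\nabla\Phi\neq0$ there, and multiplication by $\nabla\Phi$ gives $\nabla\Phi=s(1-s)|\nabla\Phi|^2\gamma_i'(s)$. Consequently, for a $C^1$ function $s(t)$ with values in $(0,1)$, the curve $\gamma_i(s(t))$ solves \eqref{eq:motion} with modulation $\lambda_i$ if and only if
\begin{equation}\label{eq:time}
\dot s=s(1-s)\,\lambda_i\,|\nabla\Phi|^2,
\end{equation}
where $\lambda_i$ and $\nabla\Phi$ are evaluated at $\gamma_i(s)$.

In item~2 the modulation is given, and the right-hand side of \eqref{eq:time} is a positive continuous function $g(s)$ on $(0,1)$. With $s_0:=w(z_i(0))$, the integral $t(s):=\int_{s_0}^{s}du/g(u)$ is an increasing $C^1$ diffeomorphism from $(0,1)$ onto an open interval, and its inverse $s(t)$ solves \eqref{eq:time}. So $\gamma_i(s(t))$ is a solution of \eqref{eq:motion} with initial value $z_i(0)$. At the two ends of its interval it tends to $p_i$ and to $\zeta_{\sigma(i)}$, where \eqref{eq:motion} is undefined. It is therefore maximal, and equals $z_i$ by uniqueness. It lies in $B_i$, and $\kappa=s/(1-s)$ increases strictly to $\infty$ along it.

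In item~4 the time law is given: $z_i(t)=\gamma_i(s(t))$ with $s:=k/(1+k)$, which increases continuously from $0$ to $1$. This gives the continuity of $z_i$ and its limit, and \eqref{eq:levels} and \eqref{eq:bijection} identify the roots. On $(0,T)$ we have $\dot s/(s(1-s))=\dot k/k$ and $k=\kappa(z_i)$, so \eqref{eq:time} says precisely that $\lambda_i=\dot k/(\kappa|\nabla\Phi|^2)$. (Substituting $t=k^{-1}(\kappa(z))$ makes this a positive $C^1$ function of $z$ near $B_i$.) The speed is $\lambda_i|\nabla\Phi|=\dot k/(\kappa|\nabla\Phi|)$, and by \eqref{eq:flow} it also equals $\dot s/|w'(z_i)|$. For $k(t)=\tan(\pi t/2T)$, computing $\dot s=\dot k/(1+k)^2$ gives
\begin{equation}\label{eq:speed}
|\dot z_i(t)|=\frac{\pi}{2T\,\bigl(1+\sin(\pi t/T)\bigr)\,|w'(z_i(t))|}.
\end{equation}
With $z_i(T):=\zeta_{\sigma(i)}$, the right-hand side is continuous and positive on $[0,T]$ by Lemma~\ref{lem:w}, and \eqref{eq:dw} gives the stated values at $0$ and $T$.

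Both motions stay in the sets $\overline{B_i}$, which are pairwise disjoint and contained in $D$. This is item~3.
\end{proof}

The end points of the arcs are ordinary points of \eqref{eq:flow}, so their geometry is read off by evaluation. For instance, \eqref{eq:dw} gives $\gamma_i'(0)=-e^{j\theta}\rho_i$, whose argument is the departure angle $\pi+\theta+\arg\rho_i$ used in \cite{FPL}.

\begin{remark}[Homotopy continuation]\label{rem:homotopy}
If $R=n/d$ with coprime polynomials $n$ and $d$, the equation $w=s$ becomes $(1-s)\,d+s\,e^{j\theta}n=0$. This is the linear homotopy from $d$ to $n$, with $e^{j\theta}$ as the constant of the gamma trick, and \eqref{eq:flow} is the Davidenko equation of $w(z)-s=0$ \cite{Davidenko,SW,Telen}. Because the homotopy can be solved for $s$, a position determines its own parameter. This is why roots that are distinct for each $s$ trace paths that are disjoint as sets.
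\end{remark}

\begin{example}[One robot]\label{ex:one}
Take $R(z)=(z-\zeta)/(z-p)$, $\theta=0$ and a bounded domain containing the segment $[p,\zeta]$. Then $w(z)=(z-p)/(\zeta-p)$, the field $1/w'=\zeta-p$ is constant, and $\gamma_1(s)=p+s(\zeta-p)$. On the same path $|\nabla\Phi|=1/\bigl(s(1-s)|\zeta-p|\bigr)$ is unbounded at both ends. These are the singularities that the normalized gain removes.
\end{example}

\section{Comparison with other proofs}\label{sec:comparison}

\subsection{The original proof}

Table~\ref{tab:comparison} lists what has to be shown and how each proof shows it. Fact~\ref{fact:ode}, including its continuation part, is also used in \cite{FPL} (Lemma~2 and Step~4 there). The tools in the middle column are therefore dropped without any new theorem taking their place.

\begin{table}[htb]
\centering
\caption{The two proofs of Theorem~\ref{thm:main}. Step numbers in the middle column refer to \cite{FPL}.}
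\label{tab:comparison}
\small
\begin{tabular}{@{}p{0.21\textwidth}p{0.46\textwidth}p{0.26\textwidth}@{}}
\toprule
Claim & Proof in \cite{FPL} & Present proof\\
\midrule
Branches are arcs & Inverse function theorem, classification of one-dimensional manifolds, exclusion of circles (Step~1) & They solve \eqref{eq:flow}\\[3pt]
Ends lie in $\Sigma$ & Subsequences, three cases, connectedness of the cluster set (Step~2) & $s=0,1$ in \eqref{eq:clock}\\[3pt]
Goals are distinct & Local inversion at poles and zeros, count of the ends (Step~3) & Uniqueness for \eqref{eq:flow}\\[3pt]
Convergence & Invariance of the stream function, contradictions for finite and infinite existence time (Step~4) & Integration of \eqref{eq:time}\\[3pt]
Speeds at the ends & Expansions at a pole and at a zero (Step~4) & $t=0,T$ in \eqref{eq:speed}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Covering spaces}

For polynomial homotopies, the existence of smooth solution paths is commonly deduced from the fact that the solution set is a ramified cover of the parameter line \cite[Section~2]{TVV}. In the same spirit one could derive \eqref{eq:bijection} by showing that $w:K\to[0,1]$ is a covering. Besides Lemma~\ref{lem:w}, this route uses the inverse function theorem, the theorem that a local homeomorphism from a compact Hausdorff space to an interval is a covering, and path lifting. It still needs uniqueness of solutions for item~2. In Step~1, the identity \eqref{eq:clock} and Fact~\ref{fact:ode} replace those three results and also give the smoothness of the arcs.

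\section{Conclusions}\label{sec:conclusions}

We have proved all four items of the coordinated motion theorem of \cite{FPL}, for a bounded domain, simple interior poles and zeros, and an admissible phase. In terms of the normalized gain, admissibility says that the field $1/w'$ is regular on a compact subset of the domain. One flow then gives the paths and the assignment, and one scalar equation gives the time laws. Constructing obstacle potentials and certifying that a phase is admissible are separate questions, for which we refer to \cite{FPL}.

\end{document}
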